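# The memory needed to accelerate non-monotone pattern search for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Non-monotone pattern search accepts a point whose value is below a convex combination of the current value and the largest of at most $N+1$ recent values. We determine how far this can reduce the number of iterations needed to halve the residual of a system with condition number $\kappa$. First, for bounded integer patterns, we give a linear system on which a lower bound holds for every polling order and every adaptive choice of the weights. Second, we show that suitable runs of coordinate search attain this bound, up to constant factors and the constant in one exponent, on smooth systems whose merit function is gradient dominated and has positive curvature along the coordinates. This part requires a large expansion factor, a matching shrinkage factor, weights that may reach $1/2$, and $N$ above a constant. In this setting, the memory needed to reach the optimal order $\kappa$ is of order $\kappa$ for weights bounded away from zero, $\kappa^{1/2}$ for weights in $[0,\eta]$ with $\eta<1$, $\kappa^{1/3}$ for weights in $[0,1]$ damped by the ratio of Amini, Kimiaei and Khotanlou, and $\log\kappa$ for undamped weights in $[0,1]$. In the last case, some run reaches relative residual $\epsilon$ in $O(\kappa+\log(1/\epsilon))$ iterations. The upper bounds assert the existence of runs and do not supply a black-box polling rule.

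**KEYWORDS** Nonlinear equation; pattern search; non-monotone technique; lower bound; condition number

**AMS SUBJECT CLASSIFICATIONS** 90C56; 65H10; 90C60

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and suppose that the system $F(x)=0$ is to be solved by applying pattern search to

$$f(x):=\tfrac12\|F(x)\|^2 .$$

When the Jacobian is ill-conditioned, $f$ has narrow valleys, and the monotone methods analysed by Torczon [9] take very short steps. Gasparo *et al.* [6] therefore compared trial values with the maximum $f_{l(k)}$ of recent values, following Grippo *et al.* [7]. Ahookhosh and Amini [1] proposed a convex combination of $f_{l(k)}$ and the current value $f_k$, with a weight $\eta_k\in[\eta_{\min},\eta_{\max}]$. Amini, Kimiaei and Khotanlou [2] used such combinations in pattern search and adapted the weight through the ratio $\Theta_k:=f_{l(k)}/f_k$. They reported numerical gains, but gave no rates. Their proposal raises the question of how much any adaptation of the weight can gain.

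The available theory does not answer it. The examples of Audet [3] concern limit points of monotone methods. Direct search with sufficient decrease needs $O(\epsilon^{-2})$ iterations to find a gradient of norm $\epsilon$ [10]. It converges linearly on strongly convex functions [5], at a cost proportional to the condition number of the Hessian [8], which is $\kappa^2$ for a linear system with condition number $\kappa$. The closest work is that of Ding *et al.* [4], who proved an $O(\epsilon^{-2})$ bound for the maximum rule with sufficient decrease. Their deterministic bound grows linearly with the memory, and they ask for geometries in which non-monotone acceptance has a provable advantage.

We study the weights $\eta_k\Theta_k^{-\nu}\le1$, where $\nu=0$ gives the rules of [1,6] and $\nu=1$ gives the damping of [2]. Under the assumptions of Corollary 5.1, the number of iterations in which the best run halves the residual of the worst system is of order

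$$\kappa+\kappa^2\left(\frac{\sqrt{\eta_{\min}}}{N}+\frac{1-\eta_{\max}}{N^2}+2^{-\sigma N}\right)+\nu\,\frac{\kappa^{4/3}}{N}, \tag{1}$$

with different constants $\sigma>0$ in the lower and upper bounds. Thus a fixed positive weight gains at most a factor of order $N$ over monotone search, while a weight that moves between $0$ and $1$ can gain a factor exponential in $N$. Dividing the weight by $\Theta_k$ creates a further obstruction, with exponent $4/3$. To our knowledge, no lower bound in terms of the memory and the weights was previously available for pattern search.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1,\dots,e_n$ for the coordinate vectors, $f_k:=f(x_k)$ and $L(x_0):=\{x\mid f(x)\le f_0\}$.

*Organization.* Section 2 describes the method and the assumptions. The lower bound is proved in Section 3, and fast runs are constructed in Section 4. Section 5 compares the strategies, and Section 6 contains concluding remarks.

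## 2. The non-monotone pattern search method

Fix integers $b,N\ge1$ and a rational number $\tau=p/q>1$ in lowest terms. Let $\theta<1<\lambda$ be integer powers of $\tau$. The basis matrix is the identity.

**Definition 2.1:** A generating matrix is an integer matrix $C_k=[M_k\ \ {-M_k}\ \ L_k]$ whose entries have absolute value at most $b$, with $M_k\in\mathbb Z^{n\times n}$ non-singular. It may contain a zero column.

The method keeps a *list* of the values at the most recently accepted points, and $f_{l(k)}$ is the largest entry. Given $0\le\eta_{\min}\le\eta_{\max}\le1$ and $\nu\in\{0,1\}$, the reference value is

$$\Lambda_k:=f_k+\omega_k(f_{l(k)}-f_k),\qquad \omega_k:=\eta_k\Theta_k^{-\nu},\qquad \eta_k\in[\eta_{\min},\eta_{\max}]. \tag{2}$$

**Algorithm 1: Non-monotone pattern search**

**Input:** $x_0$ and $\Delta_0>0$. The list initially contains only $f_0$. For $k=0,1,\dots$:

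(S.1) Choose a column $c$ of $C_k$ and set $d_k:=\Delta_kc$. If $f(x_k+\Delta_kc')<\Lambda_k$ for some column $c'$ of $[M_k\ \ {-M_k}]$, the choice must satisfy $f(x_k+d_k)<\Lambda_k$.

(S.2) If $f(x_k+d_k)<\Lambda_k$, the iteration is *successful*. Set $x_{k+1}:=x_k+d_k$ and $\Delta_{k+1}:=\lambda_k\Delta_k$, with $\lambda_k\in\{1,\tau,\dots,\lambda\}$. Append $f_{k+1}$ to the list, and delete any number of the oldest entries so that between $1$ and $N+1$ remain. Choose $\eta_{k+1}$.

(S.3) Otherwise, the iteration is *unsuccessful*. Set $\Delta_{k+1}:=\theta\Delta_k$, and keep the point, the list and the weight.

A *run* is any admissible sequence of choices, including that of $\Delta_0$. It ends if a root is hit. We denote by $T(\epsilon)$ the first $k$ with $\|F(x_k)\|\le\epsilon\|F(x_0)\|$. Since $\Lambda_k\le f_{l(k)}$, the sequence $\{f_{l(k)}\}$ is non-increasing and all iterates lie in $L(x_0)$.

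**Remark 2.1:** Algorithm 2 of [2] has this form. For a parameter $\beta>1$, its weight is $\eta_k/\Theta_k$ if $\Theta_k\ge\beta$, and $\eta_k\Theta_k$ otherwise. This weight lies between $\eta_k/\Theta_k$ and $\beta^2\eta_k/\Theta_k$. Hence, if $\beta^2\eta_{\max}\le1$, as in the experiments of [2], it is covered by (2) with $\nu=1$ and the interval $[\eta_{\min},\beta^2\eta_{\max}]$. Conversely, that rule with the interval $[\eta_{\min}/\beta^2,\eta_{\max}]$ produces every weight (2) with $\nu=1$.

For $\kappa\ge1$ and $0<\mu\le1$, we consider the following assumptions.

(H1) $\|F(x_0)\|=1$ and $L(x_0)$ is bounded.

(H2) At distance less than $1$ from $L(x_0)$, the function $f$ is twice continuously differentiable, $\|\nabla^2f\|\le1$, and $e_i^{\mathrm T}\nabla^2f\,e_i\ge\mu$ for all $i$.

(H3) $\|\nabla f(x)\|\ge\|F(x)\|/\kappa$ for all $x\in L(x_0)$.

The function $f$ need not be convex. A linear system satisfies (H2) and (H3) if its matrix has norm $1$, condition number $\kappa$, and columns of norm at least $\sqrt\mu$.

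## 3. The lower bound

Let $n\ge2$ and $a:=(1,b+1,\dots,(b+1)^{n-1})^{\mathrm T}$. Let $P$ be the orthogonal projector onto $a^\perp$, and consider

$$F(x):=\left(\frac{aa^{\mathrm T}}{\|a\|^2}+\frac P\kappa\right)x,\qquad a^{\mathrm T}x_0=0,\qquad\|x_0\|=\kappa. \tag{3}$$

This system has condition number $\kappa$ and satisfies (H1)–(H3) with $\mu=\|a\|^{-2}$. Its merit function is

$$f=\tfrac12v^2+\phi,\qquad v(x):=\frac{a^{\mathrm T}x}{\|a\|},\qquad\phi(x):=\frac{\|Px\|^2}{2\kappa^2},$$

and $\|\nabla\phi\|\le1/\kappa$ on the convex set $L(x_0)$. We call $|v(x)|$ the *height* of $x$. Every non-zero column $c$ of $C_k$ has $a^{\mathrm T}c\ne0$, because its first non-zero entry is not divisible by $b+1$. Long steps therefore require large heights, and we shall bound the height that a run can reach.

In this section, all constants depend only on $n,b,\tau,\theta$. Fix a run with $T(1/2)<\infty$, and let $z_0=x_0,z_1,\dots,z_I=x_{T(1/2)}$ be its successively accepted points. Put $v_i:=v(z_i)$ and $w_i:=|v_i|$. Let $\bar f_i$ be the largest entry of the list at $z_i$. Write the step-size of step $i$, from $z_i$ to $z_{i+1}$, as $\|a\|h_i$. Then

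$$h_i\in\mathcal H:=\{\tau^j\Delta_0/\|a\|\mid j\in\mathbb Z\}.$$

With $D:=b\sqrt n\|a\|$, there are integers $m_i$ such that

$$v_{i+1}-v_i=m_ih_i,\qquad|m_i|\le D,\qquad\|z_{i+1}-z_i\|\le D\min\{h_i,|v_{i+1}-v_i|\}. \tag{4}$$

Step $i$ is *null* if $m_i=0$, in which case $z_{i+1}=z_i$. An index $i<I$ is a *stop* if step $i$ is immediately preceded by an unsuccessful iteration. For $i\ge1$ we have $h_i\le\lambda h_{i-1}$, and $h_i\ge h_{i-1}$ unless $i$ is a stop.

**Lemma 3.1:** *If $i$ is a stop, then $w_i\le O(h_i)+D/\kappa$ and $\eta_{\min}(\bar f_i-f(z_i))=O(h_i^2)$.*

**Proof:** The unsuccessful iteration $k$ just before step $i$ has $\Delta_k=\|a\|h_i/\theta$. Let $d$ be a column of $\Delta_kM_k$. Then $\|d\|\le Dh_i/\theta$, $|v(d)|\ge h_i/\theta$ and $f(z_i\pm d)\ge\Lambda_k$. Moreover, $\Theta_k\le4$, since $f_k>1/8$. Hence

$$\tfrac12\|d\|^2\ge|\nabla f(z_i)^{\mathrm T}d|+\tfrac14\eta_{\min}(\bar f_i-f(z_i)).$$

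Both claims follow, because $|\nabla f(z_i)^{\mathrm T}d|\ge(w_i-D/\kappa)h_i/\theta$. ■

Define

$$W:=\max_{i\le I}w_i\le1,\qquad\zeta:=24DN/\kappa .$$

Until the end of Lemma 3.3, we assume that $W\ge B_0\zeta$ for a sufficiently large constant $B_0$.

Only $O(1)$ numbers $mh/2$, with $h\in\mathcal H$ and an integer $0\le m\le D$, lie in $[W/2,W]$. Let $V$ be the midpoint of the longest subinterval into which they cut this interval. Then $W/2<V<W$ and, for a constant $\sigma_1>0$,

$$|mh-2V|\ge\sigma_1V\qquad\text{for all such }m\text{ and }h. \tag{5}$$

Let $i^*$ be the first index with $w_{i^*}>V$. As in [7], we trace maximal entries backwards. Starting from $i^*$, pass from an index $r$ to the index of a largest entry of the list at $z_{r-1}$, until a height below $V/2$ is reached. This must happen, since $w_0=0$. We obtain $r_0<\dots<r_J=i^*$ with

$$r_{j+1}-r_j\le N+1,\qquad f(z_{r_{j+1}})<f(z_{r_j})=\bar f_{r_{j+1}-1}.$$

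The heights $W_j:=w_{r_j}$ satisfy $W_0<V/2\le W_j$ for $j\ge1$. *Block* $j$ consists of the steps $r_j,\dots,r_{j+1}-1$. Its *gain* is $W_{j+1}-W_j$, and $H_j$ denotes its largest $h_i$.

Every step before $i^*$ has length at most $2DW_J$. The last block therefore gives $W_J^2\le V^2+\zeta W_J/3$, so $W_J\le V+\zeta\le2V$. Consequently $|v_{i+1}-v_i|\le3V$ for $i<i^*$. By (4), over at most $N+1$ consecutive steps before $i^*$, all with $h_i\le H$,

$$\phi\text{ changes by at most }\tfrac14\zeta\min\{H,V\}. \tag{6}$$

Since $f$ decreases over each block and $W_j+W_{j+1}\ge V/2$, we get

$$W_{j+1}-W_j\le\zeta\min\{H_j/V,1\}. \tag{7}$$

Next we use the lattice structure of pattern search [9]. Let $h^+$ be the largest element of $\mathcal H$ not exceeding $3V$. Let $\ell\ge0$ be the largest integer with $u:=h^+p^{-\ell}>2\zeta$, and put $h^-:=h^+\tau^{-\ell}$. Every element of $\mathcal H\cap[h^-,3V]$ is an integer multiple of $u$. The maximality of $\ell$ gives

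$$(h^-/V)^\xi=O(\zeta/V),\qquad\xi:=\log p/\log\tau. \tag{8}$$

In particular, $h^-/V$ is as small as we wish when $B_0$ is large. A stop $i$ is called *fine* if $h_i<h^-$. By Lemma 3.1, a fine stop has $w_i\le V/4$.

**Lemma 3.2:** *Any sequence of consecutive blocks without a fine stop has total gain at most $3\zeta$.*

**Proof:** We begin with an observation. Suppose that in the blocks $j,\dots,j'-1$ all changes of $v$ are multiples of $h$, and each block gains at most $d<h/2$. Then their total gain is at most $d$. Indeed, the heights lie in $\{v_{r_j},-v_{r_j}\}+h\mathbb Z$, and any three distinct points of this set span at least $h$. If $t>j$ were the first index with $W_t>W_j+d$, we would have $W_j<W_{t-1}<W_t\le W_j+2d$, which is impossible.

Without fine stops, $h_i\ge\min\{h_{i-1},h^-\}$. The blocks thus form three consecutive, possibly empty, parts.

(a) Blocks in which all $h_i<h^-$. Here $h_i$ is non-decreasing. Group these blocks by the value $H$ of $H_j$. The first block of a group gains at most $\zeta H/V$ by (7). In the others all $h_i$ equal $H$, so together they gain at most $\zeta H/V$ by the observation. The sum over all groups is at most $2\zeta h^-/((\tau-1)V)\le\zeta$.

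(b) At most one block containing both some $h_i<h^-$ and some $h_i\ge h^-$. It gains at most $\zeta$.

(c) Blocks in which all $h_i\ge h^-$. Their non-null steps have $h_i\le3V$, so all changes of $v$ are multiples of $u>2\zeta$. By the observation, they gain at most $\zeta$ in total. ■

To keep climbing, a run must therefore descend into the valley, shrink its step, and return before the list forgets the height it had reached. The next lemma limits this manoeuvre.

**Lemma 3.3:** *The following properties hold:*

(P1) $\eta_{\min}^{\xi/2}V=O(\zeta)$.

(P2) $V=O(\lambda^{\xi N}\zeta)$.

(P3) $(1-\eta_{\max})V=O(N\zeta)$ *and* $\nu V^3=O(N^2\zeta)$.

**Proof:** Since $W_J-W_0>V/2$, some block contains a fine stop. Let $s$ be the last fine stop before $i^*$, and let $j$ be its block. Lemma 3.2 and (7) give

$$|W_{j+1}-V|\le3\zeta,\qquad W_j\ge V-4\zeta,\qquad w_s\le V/4 .$$

(1) We have $\bar f_s\ge\bar f_{r_{j+1}-1}=f(z_{r_j})$. By (6),

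$$\bar f_s-f(z_s)\ge\tfrac12(V-4\zeta)^2-\tfrac1{32}V^2-\tfrac14\zeta V\ge\tfrac14V^2 .$$

Lemma 3.1 yields $\eta_{\min}=O((h^-/V)^2)$, and (8) gives (P1).

(2) At most $N+1$ steps lead from $z_s$ to $z_{r_{j+1}}$. Hence

$$V/2\le Dh^-(1+\lambda+\dots+\lambda^N)=O(\lambda^Nh^-),$$

and (8) gives (P2).

(3) Let $B_1$ be a sufficiently large constant. If $V\le B_1N\zeta$, then (P3) follows from $V\le1$. So assume that $V>B_1N\zeta$.

Let $i\ge s$ be the last non-null step of block $j$, so that $w_{i+1}=W_{j+1}$. Let $s'$ be the last stop in $[s,i]$. Then $h_{s'}\le\dots\le h_i$, and Lemma 3.1 gives

$$V-3\zeta\le w_{s'}+(N+1)Dh_i\le O(Nh_i)+\zeta .$$

If $v_iv_{i+1}\ge0$, then $|w_{i+1}-w_i|\ge h_i$. Otherwise $w_i+w_{i+1}=|m_i|h_i$, and (5) gives $|w_{i+1}-w_i|\ge\sigma_1V-6\zeta$. In both cases $|w_{i+1}-w_i|\ge\sigma_2V/N$, for a constant $\sigma_2>0$ independent of $B_1$. As $w_i\le V\le w_{i+1}+3\zeta$ and $B_1$ is large, the height increases at this step. Therefore, by (6),

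$$\bar f_i-f(z_i)\ge f(z_{i+1})-f(z_i)\ge\frac{\sigma_2V^2}{4N}-\frac{\zeta V}4\ge\frac{\sigma_2V^2}{8N}. \tag{9}$$

On the other hand, $\bar f_i=f(z_t)$ for some $t\in[i-N,i]$, and $w_t\le V$. Thus (6) gives $\bar f_i-f(z_{i+1})\le4\zeta V$. If $\omega$ is the weight under which step $i$ was accepted, it follows that

$$(1-\omega)(\bar f_i-f(z_i))<\bar f_i-f(z_{i+1})\le4\zeta V. \tag{10}$$

We always have $1-\omega\ge1-\eta_{\max}$. If $\nu=1$, we also have $1-\omega\ge1-f(z_i)/\bar f_i\ge\bar f_i-f(z_i)$. Substituting these inequalities and (9) into (10) proves (P3). ■

**Theorem 3.4:** *Let $n\ge2$. There is $\sigma_0=\sigma_0(n,b,\tau,\theta)>0$ such that every run of Algorithm 1 on the system* (3) *satisfies*

$$T(1/2)\ge\sigma_0\left[\kappa+\kappa^2\left(\frac{\eta_{\min}^{\xi/2}}N+\frac{1-\eta_{\max}}{N^2}+\frac1{N\lambda^{\xi N}}\right)+\nu\,\frac{\kappa^{4/3}}N\right].$$

*Here $\xi=\log p/\log\tau$, which equals $1$ when $\tau$ is an integer.*

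**Proof:** We have $\|Pz_0\|=\kappa$ and $\|Pz_I\|\le\kappa/2$, and each step has length at most $2DW$. Hence $T(1/2)\ge\kappa/(4DW)$. Properties (P1)–(P3) hold with $W$ in place of $V$. This is immediate if $W<B_0\zeta$, and follows from $W<2V$ otherwise. Together with $W\le1$, they bound $\kappa/W$ from below by a constant multiple of each of the five terms. ■

**Remark 3.1:** Monotone search is the case $N=1$, $\eta_{\max}=0$, and the bound is then of order $\kappa^2$. The same order is needed for every $N$ when $\lambda_k\equiv1$, as in the strong variant of [2]. Indeed, the first accepted step decreases $f$, so $h_0\le w_1<2D/\kappa$, and no step can then be longer than $2D^2/\kappa$.

## 4. Sharpness analysis

Throughout this section, (H1)–(H3) hold. Define

$$Q:=4\sqrt{n/\mu}+2,\qquad\alpha:=\frac1{200Q\sqrt n},\qquad R:=\frac8\alpha+\sqrt n .$$

We use only coordinate steps, and we assume that

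$$M_k=I,\quad b=1,\quad\tau=2,\quad\lambda\ge5R/\mu,\quad\theta=\frac1{2\lambda},\quad\eta_{\max}\ge\frac12. \tag{11}$$

Constants now depend only on $n,\mu,\lambda$. The word *within* refers to the maximum norm.

Unless stated otherwise, we choose $\eta_k=\eta_{\max}$ and $\lambda_k=1$, and delete nothing from the list. Its length is checked after Lemma 4.4. If $\nu=1$, the construction ends as soon as $f_k\le1/8$. Consequently, $\eta_k=\eta_{\max}$ always gives $\omega_k\ge1/8$.

The run follows a unit-speed steepest descent curve $\gamma$, whose initial point in $L(x_0)$ is fixed in Lemma 4.4. Put

$$\varphi(s):=f(\gamma(s)),\qquad g(s):=\|\nabla f(\gamma(s))\|,\qquad r(s):=\|F(\gamma(s))\| .$$

Then $\varphi'=-g$, the function $g$ is $1$-Lipschitz, and $r'=-g/r\le-1/\kappa$. So $\gamma$ ends at a root $\gamma(S)$, and

$$S-s\le\kappa\,r(s). \tag{12}$$

For a *width* $w\in(0,1/\lambda]$, define $E(s,w):=w(w+g(s))$. Let $U(s,w)$ be the cube of points within $3\alpha w$ of $\gamma(s)$.

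**Lemma 4.1:** *On $U(s,w)$ we have $|f-\varphi(s)|\le E(s,w)/4$. If $f_{l(k)}\ge\varphi(s)+E(s,w)/2$ and $\eta_k=\eta_{\max}$, every coordinate step of size at most $\alpha w$ inside $U(s,w)$ is accepted.*

**Proof:** Write $E:=E(s,w)$. On the cube, $\|\nabla f\|\le g(s)+w=E/w$, so $|f-\varphi(s)|\le3\alpha\sqrt nE\le E/4$. The step increases $f$ by at most $\alpha E<E/32\le\Lambda_k-f_k$. ■

**Definition 4.1:** The run is *ready at* $(s,w)$ if $\eta_k=\eta_{\max}$, $x_k$ is within $\Delta_k$ of $\gamma(s)$, and

$$\alpha w/8<\Delta_k\le\alpha w,\qquad f_{l(k)}\ge\varphi(s)+E(s,w).$$

Its *surplus* is then $\rho:=\min\{1,\ (f_{l(k)}-\varphi(s))/E(s,w)-1\}$.

The construction alternates between travelling, which creates a surplus, and renewing the list, which spends it.

**Lemma 4.2:** *Suppose that the run is ready at $(s,w)$ with step-size $\Delta$, and let $K\ge16$.*

(a) *For any $s'\in[s,\min\{S,s+Kw\}]$, it can get within $\Delta$ of $\gamma(s')$ by $O(K)$ successful iterations.*

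(b) *Suppose that $s+Kw<S$ and that $s'$ minimizes $g$ on $[s+Kw/2,s+Kw]$. Let $w'$ be a width with $\alpha w'/8<\Delta\le\alpha w'$ and $w'\le\min\{2w,\ w+Kg(s')/24\}$. Then the run arrives ready at $(s',w')$, with*

$$\rho\ge\min\left\{1,\frac{Kg(s')}{16w'}\right\}. \tag{13}$$

*If $w'\le w$, then also $\rho\ge\min\{1,w/w'-1\}$.*

**Proof:** (a) We claim that $f_{l(k)}-\varphi(t)\ge E(t,w)/2$ for all $t\ge s$. For $t\le s+w$, this follows from $g(t)\le g(s)+w$. For $t>s+w$, it follows from

$$f_{l(k)}-\varphi(t)\ge w^2+\int_{t-w}^tg\ge\tfrac12w^2+wg(t).$$

Advance $t$ from $s$ to $s'$ in $O(K)$ increments of at most $\Delta$. After each increment the iterate is within $2\Delta$ of $\gamma(t)$, and at most $n$ steps bring it within $\Delta$. These steps are accepted by Lemma 4.1.

(b) With $\hat g:=g(s')$, we have

$$f_{l(k)}-\varphi(s')\ge w^2+\tfrac12Kw\hat g,\qquad w'^2\le w^2+\tfrac18Kw\hat g,\qquad w'\hat g\le\tfrac18Kw\hat g .$$

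So $f_{l(k)}-\varphi(s')$ exceeds $E(s',w')$ by at least $Kw'\hat g/8$. Dividing by $E(s',w')\le2w'\max\{w',\hat g\}$ gives (13). If $w'\le w$, the first displayed inequality also gives $f_{l(k)}-\varphi(s')\ge(w/w')E(s',w')$. ■

To shrink the step-size near a point $y$, we use the following procedure.

**Procedure 1 (A round of size $\Delta$)**

(R.1) From a point within $\Delta$ of $y$, take the steps $\Delta e_1,-\Delta e_1,-\Delta e_1,\Delta e_1$. Then take at most $n$ steps to get within $\Delta/2$ of $y$.

(R.2) At the last step of (R.1), expand by $\lambda$ and choose the new weight so that all $2n$ coordinate steps of size $\lambda\Delta$ are rejected.

(R.3) Perform one unsuccessful iteration, which leaves the step-size $\Delta/2$.

Each time the procedure is used, we must verify that a weight as in (R.2) exists, and that this weight accepts the step following (R.3).

**Lemma 4.3:** *Suppose that the run is ready at $(s,w)$ with step-size $H$, and let $K\ge16$. Assume that $\rho=1$ or*

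$$\rho\ge\max\left\{\frac{g(s)}w,\ \sqrt{\eta_{\min}},\ 2^{-K},\ \frac{1-\eta_{\max}}K+\frac{\nu w^2}{K^2}\right\}. \tag{14}$$

*Then $O(K)$ iterations can make it ready at $(s,w)$ again, with a list containing only values produced by these iterations. The final step-size can be chosen as $H$, or as $2H$ if $2H\le\alpha w$.*

**Proof:** Write $y:=\gamma(s)$, $g:=g(s)$, $E:=E(s,w)$ and $\delta:=2^{-\lceil\log_2(1/\rho)\rceil}H$. Then $\alpha\rho w/16<\delta\le\alpha\rho w$. If $\rho<1$, then $g\le\rho w$ and $E\le2w^2$. We divide the construction into three parts.

(a) *Contraction.* If $\rho<1$, perform rounds of sizes $\Delta=H,H/2,\dots,2\delta$. There are at most $K+1$ of them. Steps taken with the weight $\eta_{\max}$ are accepted by Lemma 4.1.

Let $x$ be the point reached in (R.1). Since $\rho w\le8\Delta/\alpha$, we have $\|\nabla f\|\le R\Delta$ within $\Delta$ of $y$. Also $f_{l(k)}-f(x)\le2E+E/4\le5w^2$, so the weight $\eta_{\min}$ would give

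$$\Lambda_k-f(x)\le5\rho^2w^2\le5R^2\Delta^2 .$$

Choose the largest admissible weight for which $\Lambda_k-f(x)\le5R^2\Delta^2$. By (H2), (11) and $\lambda\Delta<1$,

$$f(x\pm\lambda\Delta e_i)-f(x)\ge(\tfrac12\mu\lambda^2-\lambda R)\Delta^2\ge5R^2\Delta^2, \tag{15}$$

as (R.2) requires. Any coordinate step following (R.3) is accepted. Indeed, either the weight is $\eta_{\max}$ and Lemma 4.1 applies, or $\Lambda_k-f(x)=5R^2\Delta^2$, which exceeds the possible increase $R\Delta^2/2$.

(b) *Ascent.* The run is now at a point $z$ within $\delta$ of $y$, with step-size $\delta$. Choose $e\in\{\pm e_i\}$ with $\nabla f(y)^{\mathrm T}e\ge g/\sqrt n$. On $[0,(Q-1)w]$, the function $\psi(t):=f(z+te)-\varphi(s)$ satisfies

$$|\psi(0)|\le E/4,\qquad\psi'(0)\ge g/\sqrt n-\sqrt n\alpha w,\qquad\psi''\ge\mu,\qquad|\psi'|\le QE/w .$$

For $t\ge(Q-2)w$, these inequalities give $\psi(t)\ge-E/4+4wg+7w^2\ge E$. Let $t^*$ be the least positive multiple of $\delta$ with $\psi(t^*)\ge E$. Then

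$$\frac w{2Q}\le t^*\le(Q-1)w,\qquad\psi(t^*)\le E+\frac{Q\delta E}w\le\left(1+\frac\rho2\right)E .$$

Put $G:=\max\{\delta,2^{-\lceil\log_2K\rceil}H\}$. For $\Delta=\delta,2\delta,\dots,G/2$, take one or two steps along $e$ so that the remaining distance to $t^*$ is a multiple of $2\Delta$, and then double the step-size. These steps cover less than $2G\le t^*$. Continue to $t^*$ with steps of size $G$. Since $G>\alpha w/(16K)$, the ascent has $O(K)$ steps.

We check that the steps taken with the weight $\eta_{\max}$ are accepted. For a step of size $\Delta$, let $d\le Q\Delta E/w$ be the increase of $f$, and let $u\ge\rho E/2$ be $f_{l(k)}$ minus the trial value. Acceptance is equivalent to

$$(1-\omega_k)d<\omega_ku. \tag{16}$$

This holds if $d<u/8$, and in particular if $\Delta=\delta$, when $d\le Q\alpha\rho E$. In the remaining case we have $u\le8d$, $\rho<1$ and $\Delta\le\alpha w/K$, so $d\le Q\alpha E/K$. Recall that $f_{l(k)}>1/8$ if $\nu=1$. By (14),

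$$1-\omega_k\le1-\eta_{\max}+\nu\frac{u+d}{f_{l(k)}}\le1-\eta_{\max}+72\nu d\le1-\eta_{\max}+\frac{\nu w^2}K\le K\rho .$$

Thus $(1-\omega_k)d\le Q\alpha\rho E<u/8$, and (16) holds again.

(c) *Return.* On reaching $t^*$, delete all older entries. Then $f_{l(k)}=\varphi(s)+\psi(t^*)\ge\varphi(s)+E$. Step back by $G$ until $t<G$. A step that decreases $f$ is accepted. For any other step, convexity gives $\psi(t-G)\le\psi(0)\le E/4$. Hence $u\ge3E/4$ and $d\le Q\alpha E<u/8$, so this step is accepted too.

The iterate is now within $2G$ of $y$. Take pairs of opposite steps, doubling the step-size after each pair, until it has the desired value. At most $n$ further steps make the run ready. These $O(\log K)$ steps lie in $U(s,w)$, and Lemma 4.1 applies. ■

**Lemma 4.4:** *Let $w_{\min}:=1/(2\lambda\kappa)$ and $\Delta_0:=\alpha w_{\min}/2$. For a suitable $\gamma(0)$, the run can be made ready at $(0,w_{\min})$ in $O(1)$ iterations.*

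**Proof:** Let $g_0:=\|\nabla f(x_0)\|\ge1/\kappa$, and choose $e\in\{\pm e_i\}$ with $\nabla f(x_0)^{\mathrm T}e\le-g_0/\sqrt n$. Take $\lceil8\sqrt n/\alpha\rceil$ steps along $e$, and let $\gamma(0)$ be the point reached. The distance $t$ covered satisfies $4\sqrt nw_{\min}\le t\le5\sqrt nw_{\min}\le g_0/(2\sqrt n)$. So the slope stays at most $-g_0/(2\sqrt n)$, every step is accepted, and

$$f_0-\varphi(0)\ge2w_{\min}g_0\ge w_{\min}(w_{\min}+g_0+t)\ge E(0,w_{\min}).\qquad■$$

A *cycle with parameter $K$* consists of Lemma 4.2(b) followed by Lemma 4.3 at $(s',w')$. If $s+Kw\ge S$, the cycle instead travels to $\gamma(S)$ and is the last one. Choose a constant $B_2$ such that, for all $K\ge16$, both a cycle and the start in Lemma 4.4 take fewer than $B_2K$ iterations. If all cycles have parameter at most $K$, the list never has more than $2B_2K$ entries.

**Theorem 4.5:** *Suppose that* (H1)–(H3) *and* (11) *hold. There are positive constants $N_0,B,\sigma$, depending only on $n,\mu,\lambda$, such that for every $N\ge N_0$ some run satisfies*

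$$T(1/2)\le B\left[\kappa+\kappa^2\left(\frac{\sqrt{\eta_{\min}}}N+\frac{1-\eta_{\max}}{N^2}+2^{-\sigma N}\right)+\nu\,\frac{\kappa^{4/3}}N\right].$$

**Proof:** Let $N_0:=32B_2$ and $K:=\min\{N/(2B_2),16\kappa\}\ge16$. Define $V$ by

$$\frac1V:=\lambda+128\kappa\left(\frac{\sqrt{\eta_{\min}}}K+\frac{1-\eta_{\max}}{K^2}+2^{-K}\right)+6\nu\frac{\kappa^{1/3}}K .$$

Then $w_{\min}\le V\le1/\lambda$. After Lemma 4.4, perform cycles with parameter $K'$ and new width $w'$ given by

$$K':=\min\{K,16w/w_{\min}\},\qquad w':=\min\{V,\ w+K'w_{\min}/16\}\le2w .$$

The optional doubling in Lemma 4.3 keeps $\alpha w/4<\Delta_k\le\alpha w/2$ at the start of each cycle.

If the run arrives near a point $\gamma(s')$ with $g(s')<1/(4\kappa)$, which includes $s'=S$, then $\varphi(s')<1/32$ by (H3). Lemma 4.1 gives $f_k<1/8$, and we are done. Otherwise, $w'$ meets the conditions of Lemma 4.2(b), and

$$\rho\ge\min\{1,K'/(64\kappa w')\}.$$

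If $K'<K$, then $K'=32\lambda\kappa w$, so $\rho=1$. If $K'=K$ and $\rho<1$, then (13) gives $\rho\ge g(s')/w'$, and the definition of $V$ gives

$$\rho\ge\frac K{64\kappa V}\ge\max\left\{\sqrt{\eta_{\min}},\ 2^{-K},\ \frac{2(1-\eta_{\max})}K,\ \frac{2\nu V^2}{K^2}\right\}.$$

For the last entry we used $\nu V^3\le K^3/(216\kappa)$. Hence Lemma 4.3 applies in every cycle.

Each cycle starting with $w<V$, except the last such cycle, increases $w$ by $K'w_{\min}/16$. Their parameters therefore sum to at most $16V/w_{\min}+K=O(\kappa)$. Each later cycle, except the last, advances $s$ by at least $KV/2$, and $S\le\kappa$. The total cost is thus $O(\kappa/V)$. If $K=16\kappa$, this is $O(\kappa)$. Otherwise $K=N/(2B_2)$, and the stated bound follows. ■

With undamped weights in $[0,1]$, the cost of order $\kappa$ need be paid only once.

**Theorem 4.6:** *Suppose that* (H1)–(H3) *and* (11) *hold, with $\nu=0$ and $[\eta_{\min},\eta_{\max}]=[0,1]$. There is a constant $B=B(n,\mu,\lambda)$ such that, if $N\ge B\log(2\kappa)$, some run satisfies*

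$$T(\epsilon)\le B\,(\kappa+\log(1/\epsilon))\qquad\text{for all }\epsilon\in(0,1).$$

**Proof:** Let $J:=\lceil\lambda\kappa\rceil$. After Lemma 4.4, use cycles with parameter $K:=\max\{16,\log_2(2J)\}$. In view of (13), Lemma 4.3 applies whenever $\rho\ge1/(2J)$. There are three phases, and the third begins as soon as a cycle travels to $\gamma(S)$.

(a) As long as the travel ends with $w<r(s')/(2\lambda)$, take

$$w':=w+\min\{w,\ Kr(s')/(24\kappa)\},$$

and keep the step-size as in Theorem 4.5. Then $w'\le r(s')/\lambda$, so (H3) and (13) give $\rho\ge1/\kappa$. At most $\log_2(2\kappa)$ of these cycles double $w$. Each of the others raises the ratio $w/r(s)$ by at least $K/(24\kappa)$. This ratio is non-decreasing and is at most $1$ after every such cycle. The phase therefore costs $O(K\log(2\kappa)+\kappa)=O(\kappa)$.

(b) Suppose that a travel first ends with $\bar w:=w\ge r(s')/(2\lambda)$. By (12), the remaining length is at most $2\lambda\kappa\bar w$. From this cycle on, take $w':=w-\bar w/(2J)$ and restore the same step-size after each renewal. For $J$ cycles we have $w'\ge\bar w/2$, so Lemma 4.2(b) applies and gives $\rho\ge1/(2J)$. Each further complete cycle advances $s$ by at least $K\bar w/4$. Hence at most $1+8\lambda\kappa/K\le J$ renewals occur, and the phase costs $O(\kappa)$.

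(c) The iterate is now within $\Delta_k$ of the root $y:=\gamma(S)$, and $f_{l(k)}\ge w^2>2n\Delta_k^2$. Apply Procedure 1 indefinitely, deleting an entry only when the list is full. In a round of size $\Delta$, there are at most $n+4$ accepted points, and their values are at most $2n\Delta^2$. One of these values is at least $\mu\Delta^2/2$, because $f(x+\Delta e_1)+f(x-\Delta e_1)\ge\mu\Delta^2$.

Choose an integer $j_0$ with $4^{j_0}\mu>4n$, and take $B$ so large that $N\ge2B_2K+(j_0+1)(n+4)$. Throughout each round the list then contains a value above $2n\Delta^2$. In the first $j_0$ rounds this is the old maximum, and afterwards it is a value from $j_0$ rounds earlier. So the weight $1$ accepts all steps of the round.

In (R.2), choose the weight that gives $\Lambda_k=2n\Delta^2$. Inequality (15) holds here too, so the expanded steps are rejected. The first step of the next round has value at most $n\Delta^2/2$ and is accepted. Thus the bound $2\sqrt n\Delta$ on the residual is halved at least once every $n+5$ iterations. ■

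## 5. Comparison of the non-monotone strategies

Let $T^*$ be the supremum, over all problems satisfying (H1)–(H3), of the least value of $T(1/2)$ over all runs.

**Corollary 5.1:** *Fix $n\ge2$, $0<\mu\le4^{-n}$ and $\lambda$, assume* (11)*, and let $N\ge N_0$. Then $T^*$ is bounded above and below by constant multiples of* (1)*, with a different constant $\sigma>0$ in each bound. The constants are independent of $\kappa,N,\eta_{\min},\eta_{\max}$ and $\nu$.*

**Proof:** For $b=1$ we have $\|a\|^2<4^n$, so the system (3) belongs to the class. Apply Theorem 3.4 with $\xi=1$, and Theorem 4.5. ■

Table 1 lists the consequences as $\kappa\to\infty$ with the interval of weights fixed.

**Table 1.** Memory that is necessary and sufficient for $T^*=O(\kappa)$ in Corollary 5.1.

| Weight $\omega_k$ | Range of $\eta_k$ | Order of $N$ |
|---|---|---|
| $\eta_k$ or $\eta_k/\Theta_k$ | $\eta_{\min}>0$ (includes the maximum rule) | $\kappa$ |
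| $\eta_k$ or $\eta_k/\Theta_k$ | $[0,\eta_{\max}]$ with $1/2\le\eta_{\max}<1$ | $\kappa^{1/2}$ |
| $\eta_k/\Theta_k$ | $[0,1]$ | $\kappa^{1/3}$ |
| $\eta_k$ | $[0,1]$ | $\log\kappa$ |

The two ends of the interval have different uses. A weight near zero lets the step-size shrink while a large value remains in the list. A weight near one then lets the run climb back almost exactly to that value before it is deleted.

## 6. Concluding remarks

The results support the proposal of [2] to vary the strength of non-monotonicity: for the best runs, doing so reduces the required memory from linear to logarithmic in $\kappa$. They also show that damping by $\Theta_k$ cannot deliver this full gain, however the remaining choices are made.

The lower bound concerns the first halving from a point on the floor of a valley. It does not cover unbounded patterns or reference values above $f_{l(k)}$, and its sharpness is proved only under (11). The runs of Section 4 are chosen with knowledge of $f$. For a linear system, the $n+1$ residual vectors at $x_0$ and $x_0+\Delta_0e_i$ provide that knowledge. Whether a polling rule based only on observed values attains (1) on all systems satisfying (H1)–(H3) remains open.
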